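# Learning Automata-Based Approximation Algorithms for the Minimum Weakly Connected Dominating Set in Stochastic Graphs with Polynomially Bounded Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** A vertex set is a weakly connected dominating set (WCDS) if the edges that meet it form a connected spanning sub-graph. Teams of linear reward–inaction automata have been proposed for finding a WCDS of minimum expected weight when the weight distributions are unknown. The general theory of such teams promises only a local optimum, which can be $n-1$ times too heavy on $n$ vertices. We prove that a team started from the uniform distribution does far better. Assume that the weights lie in $[0,1]$ and have means at least $1/\mathrm{poly}(n)$. Let each learning rate be a sufficiently small inverse polynomial, inversely proportional to the mean weight of its vertex up to a constant factor. The team receives one common bit per stage, which favors low weight and few components. In polynomial expected time it then finds, with high probability, a WCDS within $O(\log^3 n)$ of the optimum. For fixed $\varepsilon>0$, a second run with a rising penalty achieves $(1+\varepsilon)\ln n$, whose leading constant is best possible unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For set cover instances of size $n$ the first ratio is $O(\log^2 n)$, and this is tight up to a factor $O((\log\log n)^2)$. The main tool is an inequality for the expected number of components of a random sub-hypergraph.

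*Keywords:* Weakly connected dominating set; stochastic graph; learning automata; approximation algorithm; replicator dynamics.

## 1. Introduction

Weakly connected domination was studied by Dunbar et al. [3], and Chen and Liestman [2] proposed it for clustering wireless ad hoc networks. With known vertex weights, the minimum WCDS problem is a submodular covering problem. The greedy algorithm therefore has ratio $1+\ln\Delta$, where $\Delta$ is the maximum degree [4]. By the theorem of Dinur and Steurer [5], ratio $(1-\varepsilon)\ln n$ is NP-hard.

Akbari Torkestani and Meybodi [1] introduced the stochastic problem, in which the weights can only be sampled. They place a linear reward–inaction ($L_{R-I}$) automaton at each vertex and reward the whole team when the chosen set is light. They state that their first algorithm reaches the optimum with probability close to one, but give no bound on the number of stages. Their proof (Lemma 3 of [1]) takes each automaton's action in the optimal solution to be its less penalized action, whatever the others do. Covering constraints lack this property: the center of a star is useless once all leaves are chosen.

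The general theory does not fill this gap. Narendra and Wheeler [6] showed that the expected common payoff of an $L_{R-I}$ team increases, and Sastry et al. [7] showed that strict local optima are stable. Here every inclusion-minimal WCDS is such an optimum, including the set of leaves of a star. Thathachar and Phansalkar [8] obtained global optimality by adding noise to a different scheme, with an asymptotic guarantee.

Guarantees for other simple dynamics on covering problems use additional structure. Balcan et al. [9] let a central authority advertise a good solution. Piliouras et al. [10] build linear programming duality into the game. Friedrich et al. [11] obtain a logarithmic ratio with a population of partial solutions, and show that single-solution evolutionary search can be arbitrarily bad. Panageas and Piliouras [12] analyze which equilibria replicator dynamics selects in particular potential games. To our knowledge, no polynomial-time approximation guarantee was known for an $L_{R-I}$ team on an NP-hard covering problem.

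In this paper we give such guarantees. We keep the two-action automata, the uniform start, the common bit and the update rule of [1], and make three changes. Infeasible sets are charged for their components, the threshold is drawn at random, and each learning rate is divided by a constant-factor estimate of the vertex's own mean weight. For weights in $[0,1]$ with inverse-polynomial means, and sufficiently small inverse-polynomial learning rates, the following hold with high probability.

- With a fixed charge per component, so that the environment is stationary, the ratio is $O(\log^3 n)$ for WCDS and $O(\log^2 n)$ for set cover (Theorem 1).
- With a second run in which the charge rises, the ratio is $(1+\varepsilon)\ln n$ (Theorem 3).

Both algorithms take polynomial expected time. We also show, for learning rates tending to zero, that the exponent 2 for set cover is exact (Theorem 4) and that the scaling of the rates cannot be dropped (Theorem 5).

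A central planner could estimate all weights and run the greedy algorithm much faster. What is new is that automata which never see the graph or each other's actions reach the same asymptotic ratio $\ln n$.

Section 2 fixes the model and Sec. 3 describes the algorithms. The upper bounds are proved in Sec. 4 and the lower bounds in Sec. 5. Section 6 lists what remains open.

## 2. Preliminaries and Definitions

### 2.1. Dominating sets

We use a setting that covers several problems at once. Let $U$ be a set of $n\ge2$ nodes and $V$ a set of items. Each item $v$ has a nonempty set $A_v\subseteq U$. For $S\subseteq V$, let $H_S$ be the hypergraph on $U$ with hyperedges $A_v$, $v\in S$, and put
$$d(S)=(\text{number of components of }H_S)-1 .$$
The set $S$ is *feasible* if $d(S)=0$. We assume that $V$ is feasible.

- For a connected graph, take $U=V$ and let $A_v$ be the closed neighborhood of $v$. The feasible sets are exactly the WCDSs.
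- For set cover, add one new node to the ground set and to every set. Then $d(S)$ counts the uncovered elements. This case includes dominating set and vertex cover.

Put $\rho=1$ if all $A_v$ share a node, as in set cover, and $\rho=2$ otherwise.

The difference $d(S)-d(S\cup\{v\})$ is one less than the number of components of $H_S$ that meet $A_v$. It is therefore nonincreasing in $S$. Adding the items of a feasible set $S^*$ one at a time gives
$$d(S)\le\sum_{v\in S^*}\bigl(d(S)-d(S\cup\{v\})\bigr).\tag{1}$$

### 2.2. Stochastic graph

At each stage, every item $v$ has a random weight in $[0,1]$ with unknown mean $w_v$. The weight vector is independent of the past and of the current actions. Write $w(S)=\sum_{v\in S}w_v$. Let $S^*$ be a feasible set minimizing $w$, and let $w^*=w(S^*)$.

Throughout, $N$ is a number with
$$N\ge|U|,\qquad N\ge|V|,\qquad w_v\ge1/N\ \text{ for all }v .$$
Thus $1/N\le w^*\le N$. Since $N$ is only an upper bound, it may be taken larger than any given constant.

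Each item has a *scale* $s_v$ with
$$w_v\le s_v\le\kappa w_v ,$$
where $\kappa\ge1$ is a constant. If all means are within a factor $\kappa$ of each other, one common scale suffices. In general each item can obtain a scale with $\kappa=2$ from its own samples (Appendix A).

### 2.3. Learning automata

The automaton of item $v$ holds a probability $p_v$, and we write $q_v=1-p_v$. It chooses $X_v=1$ with probability $p_v$ and $X_v=0$ otherwise. It then receives a bit $R$, where $R=1$ means reward, and applies the $L_{R-I}$ rule with learning rate $a_v$:
$$p_v\leftarrow p_v+a_vR\,(X_v-p_v).\tag{2}$$

## 3. The Proposed Algorithms

Both algorithms have a parameter $0<a\le N^{-2}$ and use the rates $a_v=a/s_v$, so that $a/\kappa\le a_v\le aN$. Put
$$M=2N^3,\qquad h=a/M,\qquad K_0=\lceil 12\kappa\ln N/h\rceil .$$
A *run* is specified by nondecreasing penalties $\lambda_k\in[0,N^2]$ and a minimum length $K$. It starts from $p_v(0)=1/2$ for all $v$. Stage $k=0,1,\dots$ has four steps.

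**Step 1. Forming a set.** The automata choose their actions independently. Let $S=\{v:X_v=1\}$.

**Step 2. Comparing the cost with a threshold.** The cost is the sampled weight of $S$ plus $\lambda_kd(S)$. A threshold is drawn uniformly from $[0,M]$. The environment sets $R=1$ if the cost is at most the threshold, and $R=0$ otherwise.

**Step 3. Updating the probabilities.** Every automaton applies (2).

**Step 4. Stopping condition.** The run stops once at least $K$ stages are complete and $\sum_v\min(p_v,q_v)\le1/N$. Its output is $\{v:p_v>1/2\}$.

The cost never exceeds $N+N^2(N-1)\le M/2$. Hence every set is rewarded with probability at least $1/2$.

**Algorithm 1** is a single run with $\lambda_k=N^2$ and $K=2K_0$.

**Algorithm 2** has a further parameter $\varepsilon\in(0,1]$. It first executes Algorithm 1. Let $B$ be the sum of the scales of the output, or $1/N$ if the output is empty. Put $\gamma=\varepsilon/(26\kappa)$ and $\Lambda=4B\ln N$. It then makes a new run with
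$$\lambda_k=0\quad(k<K_0),\qquad \lambda_k=\min\Bigl\{\Lambda,\ \frac{B\,e^{\gamma h(k-K_0)}}{n\ln^4N}\Bigr\}\quad(k\ge K_0).$$
For this run, $K$ is one more than the first index with $\lambda_k=\Lambda$.

## 4. Convergence Results

This section proves the guarantees for the two algorithms. We let the automata continue after the stopping time, so that their limit can also be discussed.

**Theorem 1.** *There is an absolute constant $C$ with the following property. In the model of Sec. 2, let $N\ge N_0(\kappa)$ and $a\le N^{-132\kappa}$. With probability at least $1-\sqrt a$, Algorithm 1 outputs a feasible set $S$ with*
$$w(S)\le C\kappa(\ln N)^{\rho+1}\,w^*,$$
*and the automata converge to a feasible set obeying the same bound. The expected number of stages is $O(N\kappa^3/a^3)$.*

**Proof.** We first show that the expected cost hardly ever rises and that the automata settle (Lemmas 1–3). It is then enough to find one stage with small expected cost. The penalty pushes the optimal items upward, and their probabilities cannot exceed one, so the accumulated penalty is small (Lemma 4). Any item fades unless it is pushed (Lemma 5). Finally, Theorem 2 bounds the total push on all items in terms of the penalty.

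Let $S$ contain each $v$ independently with probability $p_v$, and define
$$D(p)=\mathbb E\,d(S),\qquad g_v(p)=-\partial_vD(p)\ge0,\qquad I(p)=\sum_vp_vq_vg_v(p),$$
$$F_k(p)=w\cdot p+\lambda_kD(p).$$
The functions $D$ and $F_k$ are multilinear, and $q_vg_v=\mathbb E[d(S)-d(S\cup\{v\})]$. So (1) gives
$$D(p)\le\sum_{v\in S^*}q_vg_v(p).\tag{3}$$
We write $\mathbb E_k$ for expectation given the history before stage $k$, and $\Delta p_v=p_v(k+1)-p_v(k)$. Quantities belonging to stage $k$ are evaluated at $p(k)$.

**Lemma 1.** *For every nonempty $J\subseteq V$,*
$$\mathbb E_k\Bigl[R\prod_{v\in J}(X_v-p_v)\Bigr]=-\frac{\partial_JF_k}{M}\prod_{v\in J}p_vq_v ,$$
*where $\partial_J$ is the mixed derivative in the coordinates of $J$. In particular,*
$$\mathbb E_k\,\Delta p_v=h\,p_vq_v\,(\lambda_kg_v-w_v)/s_v .\tag{4}$$

**Proof.** Given $X$, the reward probability is $1-F_k(X)/M$. By multilinearity,
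$$F_k(X)=\sum_{J\subseteq V}\partial_JF_k(p)\prod_{v\in J}(X_v-p_v).$$
The products are orthogonal, with second moments $\prod_{v\in J}p_vq_v$. ∎

The supermartingale property in the next proof goes back to [6]. We add a bound on the fluctuations.

**Lemma 2.** *Let $\eta>0$. With probability at least $1-8aN^7/\eta^2$, for all $j\le l$,*
$$F_l(p(l))\le F_j(p(j))+\sum_{k=j}^{l-1}(\lambda_{k+1}-\lambda_k)D(p(k+1))+\eta .$$

**Proof.** Put
$$Y_k=F_k(p(k+1))-F_k(p(k))=R\sum_{J\ne\emptyset}\partial_JF_k\prod_{v\in J}a_v(X_v-p_v),$$
$$Q_k=\sum_{J\neq\emptyset}(\partial_JF_k)^2\prod_{v\in J}a_vp_vq_v .$$
Lemma 1 gives $\mathbb E_kY_k=-Q_k/M$. Orthogonality, together with $R\le1$ and $a_v\le aN\le1$, gives $\mathbb E_kY_k^2\le aNQ_k$. Also
$$F_l(p(l))-F_j(p(j))=\sum_{k=j}^{l-1}\bigl[Y_k+(\lambda_{k+1}-\lambda_k)D(p(k+1))\bigr].$$
Take expectations with $j=0$. Since $F_l\ge0$ and $D\le N-1$,
$$\sum_k\mathbb E\,Q_k\le M\bigl(N+N^2(N-1)\bigr)\le M^2/2 .\tag{5}$$
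Hence the martingale $\sum_{k<l}(Y_k+Q_k/M)$ has variance at most $aNM^2/2=2aN^7$. By Kolmogorov's maximal inequality, it stays in $[-\eta/2,\eta/2]$ with the stated probability. On that event $\sum_{k=j}^{l-1}Y_k\le\eta$ for all $j\le l$. ∎

**Lemma 3.** *The vector $p(k)$ converges almost surely to a 0–1 vector. The stopping time $\tau$ satisfies $\mathbb E\tau\le K+8N(\kappa/a)^3$, and the output $S$ satisfies*
$$w(S)+\lambda_\tau d(S)\le\frac N{N-1}F_\tau(p(\tau)).$$

**Proof.** Every set is rewarded with probability at least $1/2$, so $\mathbb E_k(\Delta p_v)^2\ge a_v^2p_vq_v/2$. By Lemma 1,
$$|\mathbb E_k\Delta p_v|=\frac{a_vp_vq_v|\partial_vF_k|}{M}\le p_vq_v\Bigl(\frac{a_v^2}4+\frac{(\partial_vF_k)^2}{M^2}\Bigr).$$
The increment of $p_vq_v$ is $(1-2p_v)\Delta p_v-(\Delta p_v)^2$. Its conditional mean is thus at most
$$-a_v^2p_vq_v/4+p_vq_v(\partial_vF_k)^2/M^2 .$$
Multiply by $a_v$, sum over $v$ and $k$, and use (5). This gives
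$$\frac14\sum_{k,v}a_v^3\,\mathbb E[p_vq_v]\le\frac{aN^2}4+\frac12\le1,$$
so $\sum_{k,v}\mathbb E[p_vq_v]\le4(\kappa/a)^3$.

In particular $p_vq_v\to0$ almost surely. The steps have size at most $1/2$, so each $p_v$ converges to 0 or 1. For $K\le k<\tau$ we have $\sum_vp_vq_v\ge1/(2N)$, which gives the bound on $\mathbb E\tau$. Finally, under $p(\tau)$ the output set is chosen with probability at least $1-1/N$, and costs are nonnegative. ∎

For the next two lemmas put $t=Kh$. Assume that $N$ is large and that, for some $c\ge1$,
$$t\le c\ln N\le N,\qquad a\le N^{-4c-32}.\tag{6}$$
Then $K\le2N^4/a$. Lemma 4 adapts the usual logarithmic potential argument for multiplicative weights [13].

**Lemma 4.** *With probability at least $1-288aN^{2c+7}$,*
$$h\sum_{k<K}\lambda_kD(p(k))\le(t+\kappa)\,w^* .$$

**Proof.** Fix $v\in S^*$. Let $\sigma$ be the first $k$ with $p_v(k)<e^{-t-1}$, and put $x_k=\Delta p_v/p_v(k)$. For $k<\sigma$ we have $|x_k|\le b:=3aN^{c+1}\le1/2$. Moreover $Kb^2\le18aN^{2c+6}\le1/20$.

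By Kolmogorov's inequality, except with probability $16Kb^2$,
$$\Bigl|\sum_{k<l}(x_k-\mathbb E_kx_k)\Bigr|\le\frac14\qquad\text{for all }l\le\min(K,\sigma).$$
By (4), $\mathbb E_kx_k\ge h(\lambda_kq_vg_v-w_v)/s_v$. Use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, and $\ln2+\frac14+\frac1{20}<1$. For the same values of $l$ we obtain
$$\ln p_v(l)\ge-1-\frac{t\,w_v}{s_v}+\frac h{s_v}\sum_{k<l}\lambda_kq_vg_v .$$
The right side is at least $-1-t$, so $\sigma>K$. Taking $l=K$ and using $\ln p_v\le0$ gives
$$h\sum_{k<K}\lambda_kq_vg_v\le s_v+tw_v\le(t+\kappa)w_v .$$
Take a union bound, sum over $v\in S^*$, and apply (3). ∎

**Lemma 5.** *With probability at least $1-8aN^{15}$, for all $l$ with $K_0\le l\le K$,*
$$w\cdot p(l)\le4h\sum_{k<l}\lambda_kI(p(k))+2N^{-2}.$$

**Proof.** For an item $v$, put $\xi_k=\Delta p_v-\mathbb E_k\Delta p_v$. The sum $\sum_{k<K}\xi_k$ has variance at most $K(aN)^2\le2aN^6$. Let $\nu=N^{-4}$. By Kolmogorov's inequality and a union bound, with the stated probability every sum of consecutive $\xi_k$ with $k<K$ is at most $\nu$ in absolute value, for every $v$. Assume this event.

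Put $P_v=(h/s_v)\sum_{k<l}\lambda_kp_vq_vg_v$. We claim that
$$p_v(l)\le e^{-lh/(4\kappa)}+4(P_v+\nu).\tag{7}$$
This is trivial if $P_v+\nu\ge1/4$. Otherwise (4) shows that $p_v(k)\le\frac12+P_v+\nu\le\frac34$ for all $k\le l$. With $r=1-h/(4\kappa)$, it follows that
$$p_v(k+1)\le r\,p_v(k)+(h/s_v)\lambda_kp_vq_vg_v+\xi_k\qquad(k<l).$$
Hence $p_v(l)\le r^l+P_v+\sum_{k<l}r^{l-1-k}\xi_k$. The coefficients $r^{l-1-k}$ increase to 1, so the last sum is a convex combination of the tail sums $\xi_j+\dots+\xi_{l-1}$. It is therefore at most $\nu$, which proves (7).

Multiply (7) by $w_v\le\min(1,s_v)$ and sum over $v$. Since $lh\ge12\kappa\ln N$, the error terms total at most $N\cdot N^{-3}+4N\nu\le2N^{-2}$. ∎

Under (6), the conclusions of Lemmas 2, 4 and 5, with $\eta=N^{-2}$, hold together except with probability $aN^{2c+16}\le\sqrt a$. We call this the *good event*.

It remains to compare $I$ with $D$. Diminishing returns alone cannot do this. For the function $\max(0,m-|S|)$ on $2m$ items at $p\equiv1/2$, one has $D=\Theta(\sqrt m)$ but $I=m/4$. The next theorem shows that component counts behave differently. Its proof uses the exponential-clock merging process from network reliability [15].

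**Theorem 2.** *For every hypergraph as in Sec. 2.1 and every $p\in[0,1)^V$,*
$$I(p)\le2\,D(p)\,\ln^{\rho}\frac{en}{D(p)} .$$

**Proof.** Let $z_v=-\ln(1-p_v)\ge p_v$. Give item $v$ an independent exponential arrival time of rate $z_v$. Let $S_x$ be the set of items that have arrived by time $x$, and put $\varphi(x)=\mathbb E\,d(S_x)$. Then $\varphi$ is smooth and positive, $\varphi(0)=n-1$ and $\varphi(1)=D(p)$.

Let $j_v(x)$ be the number of components of $H_{S_x}$ that meet $A_v$. Differentiating gives
$$-\varphi'(x)=\sum_vz_v\,\mathbb E[\,j_v(x)-1\,].\tag{8}$$
Each $j_v(x)$ is nonincreasing in $x$, so $\varphi$ is convex. Also $-\varphi'(1)=\sum_vz_vq_vg_v\ge I(p)$.

Fix a root node, common to all $A_v$ if $\rho=1$. Let $\mathcal C_x$ be the set of components of $H_{S_x}$ that avoid the root, so that $\mathbb E|\mathcal C_x|=\varphi(x)$. For $Z\in\mathcal C_x$, let $z(Z)$ be the total rate of the items whose hyperedge meets both $Z$ and its complement.

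An item with $j_v=1$ contributes to no $z(Z)$. Any other item contributes to at most $j_v\le2(j_v-1)$ of them, and to exactly $j_v-1$ if its hyperedge contains the root. By (8),
$$\mathbb E\sum_{Z\in\mathcal C_x}z(Z)\le-\rho\,\varphi'(x).$$

None of the items counted in $z(Z)$ has arrived by time $x$. Given $S_x$, with probability $e^{-(1-x)z(Z)}$ none of them arrives by time 1, and then $Z\in\mathcal C_1$. Apply Jensen's inequality to the measure $\mathbb E\sum_{Z\in\mathcal C_x}$, which has total mass $\varphi(x)$:
$$\varphi(1)\ge\mathbb E\sum_{Z\in\mathcal C_x}e^{-(1-x)z(Z)}\ge\varphi(x)\exp\Bigl(\rho(1-x)\frac{\varphi'(x)}{\varphi(x)}\Bigr).$$
For $G(u)=\ln\bigl(\varphi(1-u)/\varphi(1)\bigr)$, this says that $G(u)\le\rho\,u\,G'(u)$. Hence $G(u)u^{-1/\rho}$ is nondecreasing on $(0,1]$.

Let $L=\ln(en/D(p))$, so that $L\ge1$ and $G(1)\le L$. At $u=L^{-\rho}$ we get $G(u)\le u^{1/\rho}L=1$. By convexity,
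$$I(p)\le-\varphi'(1)\le\frac{\varphi(1-u)-\varphi(1)}u\le(e-1)L^\rho D(p).\qquad∎$$

We now finish the proof of Theorem 1. Here $\lambda_k=\lambda=N^2$, and we write $F$ for $F_k$. We have $\kappa\le t\le25\kappa\ln N$, so (6) holds with $c=25\kappa$. Assume the good event. Lemma 4 gives
$$h\sum_{k<K}\lambda D(p(k))\le2tw^* .$$
Since $(K-K_0)h=t/2$, some $l\in[K_0,K)$ has $\lambda D(p(l))\le4w^*$.

The function $x\ln^\rho(en/x)$ increases on $(0,n/e]$. Treating the cases $D\ge N^{-3}$ and $D<N^{-3}$ separately, Theorem 2 gives
$$I\le2(5\ln N)^\rho(D+N^{-3}).$$
As $\lambda N^{-3}\le w^*$, it follows that
$$h\sum_{k<K}\lambda I(p(k))\le6t(5\ln N)^\rho w^* .$$
By Lemmas 5 and 2, for every $k\ge l$,
$$F(p(k))\le\bigl(24t(5\ln N)^\rho+4\bigr)w^*+3N^{-2}=O\bigl(\kappa(\ln N)^{\rho+1}\bigr)w^* .$$
Using only $w\cdot p(l)\le N$, we also have $F(p(k))\le5N+N^{-2}$ for $k\ge l$.

By Lemma 3, the output obeys the claimed weight bound and has $N^2d(S)\le6N$. Hence $d(S)=0$. Letting $k\to\infty$ gives the same conclusions for the limit. The bound on the number of stages follows from Lemma 3 and $K\le2N^4/a$. This completes the proof of Theorem 1. ∎

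The rising penalty of Algorithm 2 imitates the rising price per unit of coverage in the greedy algorithm [4].

**Theorem 3.** *In the model of Sec. 2, let $N\ge N_0(\kappa,\varepsilon)$ and $a\le N^{-300\kappa/\varepsilon}$. With probability at least $1-2\sqrt a$, Algorithm 2 outputs a feasible set $S$ with*
$$w(S)\le(\ln n+\varepsilon\ln N)\,w^* .$$
*The expected number of stages is $O(N\kappa^3/a^3)$.*

**Proof.** We always have $B\le\kappa N$, so $\Lambda\le N^2$ for large $N$. By Theorem 1, with probability at least $1-\sqrt a$,
$$w^*\le B\le C\kappa^2(\ln N)^3w^*\le w^*\ln^4N .$$
Fix such a $B$. In the second run the penalty grows from $\lambda_{K_0}$ to $\Lambda$ by the factor $4n\ln^5N\le N^2$. Therefore
$$t+\kappa\le13\kappa\ln N+\gamma^{-1}\ln(4n\ln^5N)\le65(\kappa/\varepsilon)\ln N ,$$
and (6) holds with $c=65\kappa/\varepsilon$. Assume the good event.

The penalty vanishes before stage $K_0$, so Lemma 5 gives $w\cdot p(K_0)\le2N^{-2}$. Since $\lambda_{K_0}\le w^*/n$,
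$$F_{K_0}(p(K_0))\le w^*+2N^{-2}.$$
For $k\ge K_0$ we have $\lambda_{k+1}-\lambda_k\le\gamma h\lambda_{k+1}$, and the difference is zero once $k+1\ge K$. By Lemma 4,
$$\sum_{k\ge K_0}(\lambda_{k+1}-\lambda_k)D(p(k+1))\le\gamma(t+\kappa)w^*\le\Bigl(\ln(4n\ln^5N)+\frac\varepsilon2\ln N\Bigr)w^* .$$
Lemmas 2 and 3 now give, for large $N$,
$$w(S)+\Lambda d(S)\le\frac N{N-1}\Bigl(2+\ln(4n\ln^5N)+\frac\varepsilon2\ln N\Bigr)w^*\le(\ln n+\varepsilon\ln N)w^* .$$
The right side is less than $\Lambda$, so $d(S)=0$. Lemma 3 bounds the length of both runs. ∎

When $N$ is polynomial in $n$, rescaling $\varepsilon$ gives ratio $(1+\varepsilon)\ln n$ in polynomial expected time. The leading constant is optimal for WCDS unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Indeed, set cover is NP-hard to approximate within $1-\varepsilon$ times the logarithm of the instance size [5]. Take the incidence graph of an instance and join a new vertex to all set vertices. Give weight $1$ to elements, $n^{-2}$ to sets and $n^{-3}$ to the new vertex. A cover together with the new vertex is a WCDS, and every WCDS of weight below 1 contains a cover.

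## 5. Worst-Case Results

We test Algorithm 1 on two families of instances with deterministic weights. Both are analyzed through the replicator equation corresponding to (4):
$$\dot p_v=p_vq_v(N^2g_v-w_v)/s_v,\qquad p_v(0)=1/2 .\tag{9}$$
In this section $t$ denotes the time in (9).

**Lemma 6.** *Suppose that the solution of (9) converges to the indicator vector $\chi$ of an inclusion-minimal feasible set. Then the automata of Algorithm 1 converge to $\chi$ with probability tending to 1 as $a\to0$.*

**Proof.** Flipping any coordinate of $\chi$ strictly increases $F$. By multilinearity, there are $\mu>0$ and $r\in(0,1/2)$ such that $F(p)-F(\chi)\ge\mu\|p-\chi\|_\infty$ whenever $\|p-\chi\|_\infty\le r$.

Choose $t$ at which the solution is within $r/4$ of $\chi$ and has $F<F(\chi)+\mu r/8$. By (4), the automata follow the Euler scheme of (9) with step $h$, plus a martingale whose variance after $t/h$ stages is $O(a)$. Gronwall's inequality shows that $p(\lfloor t/h\rfloor)$ tends in probability to the solution at time $t$.

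By Lemma 2, with probability tending to 1, $F$ stays below $F(\chi)+\mu r/4$ afterwards. The process then never enters the shell $r/2\le\|p-\chi\|_\infty\le r$, and for small $a$ it cannot jump across. By Lemma 3 its limit is $\chi$. ∎

The first family makes elements appear one after another, as in online set cover [14].

**Theorem 4.** *For every large $N$ there is a set cover instance, with $s_v=w_v$, on which the automata of Algorithm 1 converge to a cover of weight*
$$\Omega\bigl((\ln N/\ln\ln N)^2\bigr)\,w^*$$
*with probability tending to 1 as $a\to0$.*

**Proof.** Put $\ell=\ln\ln N$, $m=\lfloor\ln N/(20\ell)\rfloor$ and $\theta=e^{-3\ell}$. There are 20 *good* sets and $m$ groups of $m$ *traps*. All these sets have weight $1/N$ and are called *light*. For each $j\le m$ there are the following types of elements.

| Type | Traps containing it | Release time $T$ |
|---|---|---|
| shared type $j$ | all traps of groups $j,\dots,m$ | $9\ell j$ |
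| group type $j$ | all traps of group $j$ | $9\ell j+3\ell$ |
| a private type for each trap of group $j$ | that trap only | $9\ell j+6\ell$ |

Each type has 20 elements, one in each good set. An element with release time $T$ also lies in $\lceil e^T\rceil$ singleton sets of weight 1, called its *ballast*. All release times are at most $\frac12\ln N$, so there are fewer than $N$ sets and elements. The good sets show that $w^*\le20/N$. The traps form a minimal cover of weight $m^2/N$. By Lemma 6, it suffices to show that (9) converges to this cover.

Define the *push* of element $e$ as $\pi_e=N^3\prod_{v\ni e}q_v$. For a light set $v$, equation (9) reads $\frac d{dt}\ln p_v=\sum_{e\in v}\pi_e-q_v$. Hence
$$\sum_{e\in v}\int_{t'}^t\pi_e\le-\ln p_v(t')+\int_{t'}^tq_v .\tag{10}$$
By symmetry, the good sets have a common probability $y$, and the traps of group $j$ have a common probability $x_j$.

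*Ballast.* The probability $b$ of a ballast set of $e$ satisfies $\frac d{dt}\ln b=\pi_e/N-1+b$. So $b\ge e^{-t}/2$. By (10), $\int_0^t\pi_e\le1+t$. While $b\le0.6$, this gives $b\le0.51e^{-t/3}$, and so that bound holds for all $t$. Substituting $\int b\le1.53$ then gives $b\le2.4e^{-(1-1/N)t}$.

Call $e$ *dormant* while $t\le T-2\ell$. Its ballast is then entirely absent with probability at most $\exp(-\frac12\ln^2N)$, so all dormant pushes total at most $N^{-2}$. For $t\ge T$ we have $\lceil e^T\rceil b\le5$, so the ballast is entirely absent with probability at least $e^{-10}$.

*Traps.* We work on the maximal initial interval on which $y\le0.6$.

Until time $9\ell j+\ell$, the traps of groups $i\ge j$ contain the same non-dormant elements. Thus $\psi=\ln(x_i/x_j)$ satisfies $\psi(0)=0$ and $|\dot\psi|\le|\psi|+N^{-2}$. Gronwall's inequality gives $x_i\le2x_j$ in this period.

Whenever $x_j\le\theta$ during $[9\ell j,\,9\ell j+\ell]$, an element of shared type $j$ has push at least
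$$0.4e^{-10}N^3(1-2\theta m^2)\ge N^2 .$$
Since $\ln x_j\ge-1-t$, we conclude that $x_j(9\ell j+\ell)\ge\theta$.

Similarly, whenever $x_j\le1-\theta$ after time $9\ell j+3\ell$, an element of group type $j$ has push at least $0.4e^{-10}N^3\theta^m\ge N^2$. Hence $x_j\ge1-\theta$ from time $9\ell j+4\ell$ on.

*Total push.* We now use (10) to bound the push accumulated by time $t$.

- All shared elements lie in one trap of group $m$. Together they contribute at most $1+t$.
- Group type $j$ is dormant until $9\ell j+\ell$ and afterwards contributes at most $6\ell+\theta t$. At most $t/(9\ell)$ group types have ceased to be dormant.
- A private type of group $j$ is dormant until $9\ell j+4\ell$ and afterwards contributes at most $\theta(2+t)$.
- Dormant elements contribute at most $N^{-2}t$.

Since $m^2\theta\le1/\ln N$, the total is at most $2(1+t)$. Each good set receives one twentieth of it, so
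$$\ln y\le-\ln2+(1+t)/10-0.4t .$$
Thus $y$ stays below $0.56$, the interval is unbounded, and $y\to0$. The ballast probabilities also tend to 0. Finally, once the private elements of group $j$ are released, $\ln(x_j/(1-x_j))$ grows at rate at least $0.4e^{-10}N^3-1$. So $x_j\to1$ for every $j$. ∎

The second family shows why the learning rates are scaled.

**Theorem 5.** *Let $N\ge12$. Consider the WCDS problem on a star with center of weight 1 and 11 leaves of weight $1/N$. If Algorithm 1 is run with $s_v=1$ for all $v$, then with probability tending to 1 as $a\to0$ the automata converge to a WCDS of weight $(N/11)\,w^*$.*

**Proof.** Let $y$ be the probability of the center and $x$ that of a leaf. Equation (9) becomes
$$\dot y=y(1-y)\bigl(11N^2(1-x)-1\bigr),\qquad \dot x=x(1-x)\bigl(N^2(1-y)-1/N\bigr).$$
It follows that $\frac d{dt}(\ln y-11\ln x)\ge-1$. For $t\le1$ this gives $x\le\frac12e^{2/11}\le0.6$.

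While $x\le0.6$, the quantity $\ln(y/(1-y))$ grows at rate at least $N^2$. Hence $N^2(1-y(1))\le N^2e^{-N^2}\le1/(2N)$. From then on, $x$ decreases to 0 and $y$ increases to 1. Lemma 6 applies to the center alone, while the leaves form a WCDS of weight $11/N$. ∎

## 6. Conclusion

For bounded weights with inverse-polynomial means, a team of $L_{R-I}$ automata with small, suitably scaled learning rates is a polynomial-time approximation algorithm for the stochastic minimum WCDS problem. A stationary environment gives a polylogarithmic ratio despite the bad local optima. A rising penalty gives the asymptotically optimal ratio in terms of $n$.

The exponents in our time bounds are very large, and we claim no saving in samples. Our results do not cover the running-average threshold of [1]. We also do not know the exact ratio of Algorithm 1 for WCDS. Replacing the squared logarithm in Theorem 2 by a single logarithm would lower it to $O(\kappa\log^2N)$.

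## Appendix A: Obtaining the Scales

Let $\delta\in(0,1)$. Each item averages $m=\lceil27N\ln(2N/\delta)\rceil$ independent samples of its own weight and takes $s_v$ to be $3/2$ times the average. By the Chernoff bound, the average differs from $w_v$ by more than $w_v/3$ with probability at most $2e^{-mw_v/27}\le\delta/N$. Hence, with probability at least $1-\delta$, we have $w_v\le s_v\le2w_v$ for all $v$. Theorems 1 and 3 then apply with $\kappa=2$.
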